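\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\rad}{\mathsf{rad}}
\newcommand{\OPT}{\mathsf{OPT}}

\title{Dimension Reduction for Clustering in $\ell_p$ Spaces:\\ $k$-Median, $k$-Means and All Other Powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Euclidean space, $O(\log k)$ dimensions suffice to preserve the cost of every partition of a dataset into $k$ clusters, however large the dataset is. The known proofs do not extend to other norms. We give a unified scheme for dimension reduction for $(k,z)$-clustering in $\ell_p$, for all $1\le p,z<\infty$. It yields a polynomial-time reduction to $k\cdot\mathrm{poly}(\log k,1/\eps)$ dimensions, and the exponent of $k$ is optimal for $p=1$. For $p>1$, we show that clustering needs no more dimensions than preserving the distances among $\mathrm{poly}(k)$ points; with a recent embedding theorem this gives dimension $k^{o(1)}$. We also estimate the optimal cost of a stream in polylogarithmic space for all $p\in[1,2]$ and $z\ge1$, which answers a question of Charikar and Waingarten.
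\end{abstract}

\section{Introduction}

Dimension reduction replaces a high-dimensional dataset by a low-dimensional one on which a given task has nearly the same answers. For $(k,z)$-clustering, which includes $k$-median ($z=1$) and $k$-means ($z=2$), every partition of the $n$ points into $k$ clusters should keep its cost up to a factor $1\pm\eps$. Each cluster is charged with respect to its best center in the ambient space. A good partition of the small instance is then good for the original one, even under capacity or fairness constraints.

The Euclidean case is well understood. After~\cite{BZD,CEMMP,BBCGS}, Makarychev, Makarychev and Razenshteyn~\cite{MMR} proved that $O(\eps^{-2}\log(k/\eps))$ dimensions suffice for every fixed $z$. Other $\ell_p$ norms present two obstacles: (i) the Johnson--Lindenstrauss lemma fails, for instance in $\ell_1$~\cite{BC,ACNN}; and (ii) Kirszbraun's extension theorem fails, so a map that preserves all distances may still create better centers. For these reasons, Charikar and Waingarten~\cite{CW} turned to non-geometric sketches. Their sketches estimate the optimal value when $z=p\le2$, where the cost is a sum over coordinates, and they left the case $z\ne p$ open. That case contains $k$-median for every $p>1$ and $k$-means for every $p\neq2$. We study the following question:

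\begin{quote}
\emph{Can $(k,z)$-clustering in $\ell_p$ be reduced to a dimension that depends only on $k$ and $\eps$, for all $p$ and $z$? If so, how fast must this dimension grow with $k$?}
\end{quote}

Our starting point is the coreset scheme of Huang, Li, Sun and Zhao~\cite{HLSZ} for vertically partitioned data. There, each party scores the points from its own features, and points are sampled by the \emph{sum of the local scores}. Points whose true importance is far above this sum are set aside as outliers. We exchange the roles of rows and columns: the data points act as parties, and the coordinates are sampled. The outlying coordinates of a point may carry all of its norm, so we cannot discard them. However, they barely meet the other points of a cluster, and we can replace them by a single number.

\paragraph{Our contribution} We answer the question for all fixed $1\le p,z<\infty$.
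\begin{enumerate}
\item We give a unified scheme that reduces the preservation of all partitions to the preservation of most tuples of $\mathrm{poly}(1/\eps)$ points (Section~\ref{sec:unified}).
\item We reduce the dimension to $k\log^{p+1}(2k)\,\eps^{-O(1)}$ in polynomial time (Section~\ref{sec:linear}). We know of no published bound independent of $n$ and of the input dimension for any $p\ne2$. For $z\ne p$, selecting coordinates cannot give such a bound.
\item We determine the exponent of $k$ (Section~\ref{sec:subpoly}). For $p=1$ it tends to $1$ as $\eps\to0$. For $p>1$ we prove a transfer theorem from metric embeddings to clustering. Combined with the recent preprint~\cite{OAI}, it gives dimension $k^{o(1)}$ for every fixed $\eps$.
\item We remove the assumption $z=p$ from the streaming theorem of~\cite{CW} (Section~\ref{sec:stream}).
\end{enumerate}

\subsection{More related works}

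\paragraph{Dimension reduction for clustering} The proof in~\cite{MMR} shows that preserving most distances is enough, and~\cite{CW2} derives dimension bounds from coresets. Our unified scheme draws on both ideas, with tuples in place of pairs. For Euclidean $k$-means, $O(k/\eps^2)$ rescaled coordinates suffice~\cite{CEMMP}. Storing a residual norm in an extra coordinate appears in~\cite{SW}. Recent work treats discrete centers~\cite{JKSSY} and min-sum clustering~\cite{DK} under Euclidean projections.

\paragraph{Metric embeddings} Any $n$ points of $\ell_1$ embed with distortion $1+\eps$ in dimension $O(n/\eps^2)$~\cite{NR}, and $n^{1-O(1/\log(1/\eps))}$ dimensions can be necessary~\cite{ACNN}. For $1<p<\infty$, dimension $n^{o(1)}$ suffices~\cite{OAI}, while $O(\log n)$ does not for $p>2$~\cite{NaorRen}. These bounds depend on $n$ and do not control centers outside the dataset.

\paragraph{Coresets} Importance sampling of points was developed in~\cite{FL,VX,BFL,HV}, and the vertical version that we transpose is from~\cite{HLSZ}. Coordinates are sampled for a single cluster with $z=p$ in~\cite{CW}. Bounding sampling scores with a spanner is an idea from graph sparsification~\cite{KP}.

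\section{Problem Formulation}\label{sec:problem}

Fix $p,z\in[1,\infty)$ and let $\eps\in(0,1/2)$. We write $\|\cdot\|$ for the $\ell_p$ norm, and $v|_U$ for the vector $v$ with the coordinates outside $U$ set to zero. Unless stated otherwise, $C$ is a constant that depends only on $p,z$ and may change from line to line. We set $0/0=0$.

\begin{definition}[\bf $(k,z)$-clustering in $\ell_p$]
Given $X=(x_i)_{i\in[n]}$ in $\ell_p^d$ and $S\subseteq[n]$, let $\cost_X(S)=\min_{c\in\R^d}\sum_{i\in S}\|x_i-c\|^z$. For a partition $P$ of $[n]$ into at most $k$ parts, let $\cost_X(P)=\sum_{S\in P}\cost_X(S)$. The minimum over $P$ is $\OPT$.
\end{definition}

\begin{definition}[\bf $\eps$-reduction]
A dataset $Y=(y_i)_{i\in[n]}$ in $\ell_p^m$ is an $\eps$-reduction of $X$ if $\cost_Y(P)\in(1\pm\eps)\cost_X(P)$ for every partition $P$ into at most $k$ parts.
\end{definition}

\begin{problem}[\bf Dimension reduction for clustering]\label{prob}
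Determine the least $m=m_{p,z}(k,\eps)$ such that every dataset, of any size and dimension, has an $\eps$-reduction in $\ell_p^m$.
\end{problem}

For a finite family $v=(v_1,\dots,v_s)$ let
\[
\rad(v)=\min_c\Big(\frac1s\sum_a\|v_a-c\|^z\Big)^{1/z}.
\]
We often use two consequences of the triangle inequality. Moving each $v_a$ by $\Delta_a$ changes $\rad$ by at most $(\frac1s\sum_a\|\Delta_a\|^z)^{1/z}$. If the points lie in a ball of radius $H$, every optimal center lies in the concentric ball of radius $2H$.

\paragraph{A vertical form of the cost.} When $z\ne p$, the cost is not a sum over coordinates. The following function of the weights $\lambda\in\R^s_{\ge0}$ is such a sum:
\begin{equation}\label{eq:F}
F(\lambda;v):=\min_c\sum_a\lambda_a\|v_a-c\|^p=\sum_{j}\ \min_{c_j\in\R}\sum_a\lambda_a|v_{aj}-c_j|^p .
\end{equation}
The next lemma shows that $F$ determines the cost for every $z$. It is the convexity step in classical proofs of Kirszbraun's theorem (see~\cite{Minty}), and it replaces that theorem here. The proof is in Appendix~\ref{app:ext}.

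\begin{lemma}[\bf Centers are determined by a sum over coordinates]\label{lem:ext}
Let $t\in\R^s$. There is $c$ with $\|v_a-c\|^p\le t_a$ for all $a$ if and only if $\langle\lambda,t\rangle\ge F(\lambda;v)$ for all $\lambda\ge0$. Consequently, if $|F(\lambda;v)-F(\lambda;v')|\le\theta^p$ for all probability vectors $\lambda$, then $|\rad(v)-\rad(v')|\le\theta$.
\end{lemma}

\section{A Unified Scheme for Dimension Reduction via Small Tuples}\label{sec:unified}

In this section we give a sufficient condition for solving Problem~\ref{prob}. Both of our constructions verify it.

A \emph{reference solution} of quality $\alpha\ge1$ consists of distinct centers $c_1,\dots,c_K$, an assignment $\pi:[n]\to[K]$ with residuals $r_i=x_i-c_{\pi(i)}$, and a number $R$ such that
\[
\sum_i\|r_i\|^z\le R\le\alpha\cdot\OPT .
\]
We allow $K>k$. The \emph{mass} of point $i$ is $\rho_i=\|r_i\|^z/R$. Let $\Omega$ be the disjoint union of $[n]$ and the set of centers. A center $l\in\Omega$ is treated as a point with $x_l=c_l$, $\pi(l)=l$ and $r_l=0$.

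An \emph{image} consists of vectors $c'_l$ and $r'_i$ in $\ell_p^m$. It defines $y_\omega=c'_{\pi(\omega)}+r'_\omega$ for $\omega\in\Omega$, where $r'_l=0$ for centers.

\begin{definition}[\bf Faithful tuples and smooth distributions]
The \emph{spread} of a tuple $(\omega_a)_a$ in $\Omega$ is
\[
D=\max_a\|r_{\omega_a}\|+\max_{a,b}\|c_{\pi(\omega_a)}-c_{\pi(\omega_b)}\| .
\]
The tuple is \emph{$\eta$-faithful} if $|\rad((y_{\omega_a})_a)-\rad((x_{\omega_a})_a)|\le\eta D$. A distribution $\nu$ on $\Omega$ is \emph{$M$-smooth} if $\nu(i)\le Mk\rho_i$ for all $i\in[n]$. Its values on centers are unrestricted.
\end{definition}

\begin{theorem}[\bf Most tuples suffice]\label{thm:meta}
There are an integer $s\ge2$ and numbers $M\ge1$, $\eta\in(0,1/4)$, with $s,M,1/\eta\le(\alpha/\eps)^C$, for which the following holds. Suppose an image of a reference solution of quality $\alpha$ satisfies:
\begin{itemize}
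\item[(H1)] $\|r'_i\|\le2\|r_i\|$ and $\|c'_l-c'_{l'}\|\le2\|c_l-c_{l'}\|$ for all $i,l,l'$;
\item[(H2)] every random tuple of length at most $s$, whose entries are independent and have $M$-smooth distributions, is $\eta$-faithful with probability at least $1-\eta$.
\end{itemize}
Then $(y_i)_{i\in[n]}$ is an $\eps$-reduction of $X$.
\end{theorem}

The proof is in Appendix~\ref{app:meta}. The cost of a cluster can be estimated from $s$ random points, in any dimension. After negligible residuals are rounded to zero, these points have smooth distributions. A single faithful sample then ties the costs in the two spaces together. No union bound over clusters is needed, so $n$ never appears.

\section{Near-Linear Dimension for All $p$}\label{sec:linear}

We first show that sampling coordinates is not enough, and then repair it. The proofs for this section are in Appendix~\ref{app:linear}.

\paragraph{Lower bound for coordinate selection.}
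\begin{theorem}[\bf Coordinate selection fails when $z\ne p$]\label{thm:select}
Let $z\ne p$ and $k=2$. There is $\eps_0>0$ such that, for every $d$, some dataset in $\ell_p^{d+1}$ has no $\eps_0$-reduction obtained by keeping and rescaling at most $d/2$ coordinates.
\end{theorem}

\paragraph{Construction by summing local scores.} A vector $v$ gives coordinate $j$ the local score $|v_j|^p/\|v\|^p$. Algorithm~\ref{alg} adds the local scores of the residuals, weighted by mass, to those of the edges of a spanner on the centers. Recall that every $k$-point metric has a graph with $O(k)$ edges whose path lengths approximate all distances within a factor $\tau=O(\log 2k)$~\cite{ADDJS}.

Coordinate $j$ is an \emph{outlier} for point $i$ if its local score exceeds the sum $g_j$ by a factor $\zeta$. This is the sensitivity gap rule behind the robust coresets of~\cite{HLSZ}. The regular part of each residual is sampled. The outlying part is replaced by its norm, which is stored in a coordinate shared by points of small total mass.

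\begin{algorithm}[ht]
\caption{Dimension reduction for $(k,z)$-clustering in $\ell_p$}\label{alg}
\begin{algorithmic}[1]
\Require A reference solution with $K\le k$, a gap $\zeta\ge1$, a sample size $m_0$
\State Compute a spanner $E$ on the centers with stretch $\tau$ and $O(k)$ edges.
\State $g_j\gets k\sum_i\rho_i\frac{|r_{ij}|^p}{\|r_i\|^p}+\tau^p\sum_{(l,l')\in E}\frac{|c_{lj}-c_{l'j}|^p}{\|c_l-c_{l'}\|^p}$ for $j\in[d]$, and $\G\gets\sum_jg_j$.
\State Draw $j_1,\dots,j_{m_0}$ independently with probabilities $g_j/\G$. Let $(\Pi v)_t=\big(\G/(m_0g_{j_t})\big)^{1/p}v_{j_t}$.
\State $O_i\gets\{j:|r_{ij}|^p>\zeta g_j\|r_i\|^p\}$, \ $o_i\gets r_i|_{O_i}$, \ $u_i\gets r_i-o_i$.
\State Put the points with $O_i\ne\emptyset$ into buckets $b(i)$, closing a bucket once its mass reaches $1/(\zeta k)$.
\State $c'_l\gets(\Pi c_l,0)$ and $r'_i\gets(\Pi u_i,\ \|o_i\|e_{b(i)})$, with second block $0$ if $O_i=\emptyset$.
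\State Reset $r'_i\gets0$ whenever $\|r'_i\|>2\|r_i\|$.
\State \Return $y_i=c'_{\pi(i)}+r'_i$ for $i\in[n]$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\bf Near-linear dimension]\label{thm:linear}
Given a reference solution of quality $\alpha$ with $K\le k$, Algorithm~\ref{alg} with suitable $\zeta,m_0$ returns, with probability at least $0.9$, an $\eps$-reduction of dimension
\[
O\big(k\log^{p+1}(2k)\cdot(\alpha/\eps)^{C}\big).
\]
\end{theorem}

Local search over the data points gives $\alpha=O(1)$ in polynomial time~\cite{GT}. Hence the whole reduction takes polynomial time.

\section{Subpolynomial Dimension for $p>1$}\label{sec:subpoly}

We now compare Problem~\ref{prob} with ordinary metric embedding. Call a map $\phi$ a \emph{$\delta$-embedding} if $(1-\delta)\|u-v\|\le\|\phi(u)-\phi(v)\|\le\|u-v\|$ on its domain. Let $d_p(N,\delta)$ be the least $m$ such that every set of at most $N$ points of $\ell_p$ has a $\delta$-embedding into $\ell_p^m$. The proofs for this section are in Appendix~\ref{app:subpoly}.

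\paragraph{Lower bound from metric embeddings.}
\begin{theorem}[\bf Clustering needs the dimension of $k+1$ points]\label{thm:lower}
We have $m_{p,z}(k,\eps)\ge d_p(k+1,2\eps)$. In particular, $m_{1,z}(k,\eps)\ge k^{1-O(1/\log(1/\eps))}$ for all large $k$.
\end{theorem}

Thus for $p=1$ no bound of the form $f(\eps)k^{1-c}$ with $c>0$ can replace Theorem~\ref{thm:linear}.

\paragraph{Construction from metric embeddings.} For $p>1$ the lower bound has a converse.

\begin{theorem}[\bf Transfer from distances to clustering]\label{thm:transfer}
Let $p>1$. There are $\delta>0$ and $C_0$, depending only on $p,z,\eps$, such that for all integers $k,m\ge1$,
\[
d_p\big((2km)^{C_0},\delta\big)\le m\quad\Longrightarrow\quad m_{p,z}(k,\eps)\le m .
\]
\end{theorem}

The proof has two steps. First, we add a bounded number of auxiliary points to a tuple, so that preserving their distances prevents better centers from appearing. This lets us embed a random sample of the data with all its tuples faithful. Second, the image of a point is described by $O(m)$ bits. An entropy argument then turns the embeddings of samples into one image of the whole dataset, in which most tuples are faithful.

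Theorem~\ref{thm:transfer} does not rely on any embedding result. For $p=2$ it derives the $O_\eps(\log k)$ bound from the bare statement of the Johnson--Lindenstrauss lemma. For general $p$ we use the main theorem of the preprint~\cite{OAI}: $d_p(N,\delta)=N^{o(1)}$ for all fixed $1<p<\infty$ and $\delta\in(0,1)$.

\begin{corollary}[\bf Subpolynomial dimension]\label{cor}
Fix $p>1$, $z$ and $\eps$. For all sufficiently large $k$,
\[
d_p(k+1,2\eps)\ \le\ m_{p,z}(k,\eps)\ \le\ d_p\big((2k^2)^{C_0},\delta\big)\ =\ k^{o(1)} .
\]
\end{corollary}

\section{Polylogarithmic Sketches for All $z$}\label{sec:stream}

Lemma~\ref{lem:ext} also settles the question of~\cite{CW}. In their model, points with integer coordinates bounded by $\mathrm{poly}(nd)$ arrive one at a time, and the memory is too small to hold a single point.

\begin{theorem}[\bf Streaming $(k,z)$-clustering cost]\label{thm:stream}
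Let $p\in[1,2]$ and $z\ge1$. There is a one-pass insertion-only algorithm that uses $\mathrm{poly}(k,1/\eps,\log(nd))$ bits and outputs a number in $(1\pm\eps)\OPT$ with probability at least $0.9$.
\end{theorem}

As in~\cite{CW}, we keep a coreset of sketched points, and the final computation takes time exponential in the coreset size. The new step is to estimate $F$ on a grid of weights, which reveals the distance vectors that a center can achieve. The proof is in Appendix~\ref{app:stream}.

\section{Conclusion and Future Directions}

Clustering in every $\ell_p$ space admits dimension reduction independent of the size of the dataset. The dimension is nearly linear in $k$ for $p=1$ and subpolynomial for $p>1$.

Several questions remain. We have not optimized the power of $1/\eps$ in Theorem~\ref{thm:linear}. Theorem~\ref{thm:transfer} is an existence result whose constants come from compactness, and an efficient version would be useful. Our reductions are nonlinear and depend on the data. Finally, Theorem~\ref{thm:stream} does not handle deletions, which is another question of~\cite{CW}.

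\appendix

\section{Proof of Lemma~\ref{lem:ext}}\label{app:ext}

\begin{proof}
Let $T$ be the set of vectors $t$ for which $c$ exists. It is convex, and increasing a coordinate of $t$ stays inside it. It is closed, because $c$ may be confined to the bounding box of the points. So $T$ is an intersection of half-spaces with nonnegative normals. Since $\min_{t\in T}\langle\lambda,t\rangle=F(\lambda;v)$, the first claim follows.

For the second, let $c$ be optimal for $\rad(v)$ and put $t_a=\|v_a-c\|^p+\theta^p$. For every probability vector $\lambda$ we have $\langle\lambda,t\rangle\ge F(\lambda;v)+\theta^p\ge F(\lambda;v')$. Hence some $c'$ satisfies $\|v'_a-c'\|\le\|v_a-c\|+\theta$ for all $a$, and $\rad(v')\le\rad(v)+\theta$. The reverse inequality is symmetric.
\end{proof}

\section{Proof of Theorem~\ref{thm:meta}}\label{app:meta}

We first show that a small sample determines the cost of a bounded cluster. Let $q=\max\{2,p\}$.

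\begin{lemma}[\bf Sampling one cluster]\label{lem:sample}
Let $v$ be a finite family in a ball of radius $H$ in $\ell_p^d$, and let $\hat v$ consist of $s$ independent uniform draws from $v$. Then $\E|\rad(\hat v)^z-\rad(v)^z|\le CH^zs^{-1/q}$.
\end{lemma}

\begin{proof}
Assume the ball is the unit ball, so only centers with $\|c\|\le2$ matter. Let $f(c)$ and $\hat f(c)$ be the averages of $\|\cdot-c\|^z$ over $v$ and $\hat v$. We use the standard symmetrization, contraction and type inequalities~\cite{LT}.

Suppose $p>1$, and let $p'$ be the dual exponent. Let $c^*$ minimize $f$. There are subgradients $\xi_a$ of $c\mapsto\|v_a-c\|^z$ at $c^*$ with average zero, and $\|\xi_a\|_{p'}\le z3^{z-1}$. If $\hat\xi$ is their sample average, convexity gives
\[
\hat f(c^*)-4\|\hat\xi\|_{p'}\le\min\hat f\le\hat f(c^*).
\]
We have $\E|\hat f(c^*)-f(c^*)|\le Cs^{-1/2}$. Since $\ell_{p'}$ has type $\min\{2,p'\}$, also $\E\|\hat\xi\|_{p'}\le Cs^{-1/q}$.

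Suppose $p=1$. Let $\psi(x)\in L_2([d]\times\R)$ be the indicator of $\{(j,t):t\text{ lies between }0\text{ and }x_j\}$. Then $\|x-c\|_1=\|\psi(x)-\psi(c)\|_2^2$. The function $t^z$ is Lipschitz on $[0,3]$. With independent random signs $\sigma_a$, symmetrization and contraction give
\[
\E\sup_c|\hat f(c)-f(c)|\le\frac Cs\,\E\sup_c\Big|\sum_a\sigma_a\|\psi(\hat v_a)-\psi(c)\|_2^2\Big|\le Cs^{-1/2}.
\]
The last step expands the square and uses $\|\psi(\hat v_a)\|_2^2\le1$ and $\|\psi(c)\|_2^2\le2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:meta}]
Let $\delta=\eps/(C_1\alpha)$ for a large constant $C_1$. Put $M=2\delta^{-z}$, $\eta=\delta^2$ and $s=\lceil(C\delta^{-2z})^q\rceil$.

\emph{A budget for each cluster.} Fix a nonempty $S\subseteq[n]$ with optimal center $c$ in $X$. Let $c_l$ be the reference center nearest to $c$. Then $\|c_{\pi(i)}-c_l\|\le2\|c_{\pi(i)}-c\|$, so
\[
D_i:=\|r_i\|+\|c_{\pi(i)}-c_l\|\le3\|r_i\|+2\|x_i-c\| .
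\]
Let $B=\sum_{i\in S}D_i^z+R/k$. The budgets $B$ of the parts of a partition $P$ add up to at most $C(\cost_X(P)+R)\le C\alpha\,\cost_X(P)$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
|\cost_Y(S)-\cost_X(S)|\le C\delta B .
\end{equation}
Translate so that $c_l=0$ and $c'_l=0$. By (H1), both $\|x_i\|$ and $\|y_i\|$ are at most $2D_i$. If $B=0$, both costs vanish. Otherwise rescale so that $B=|S|$. Then $\sum_{i\in S}D_i^z\le|S|$ and $R\le k|S|$.

\emph{Rounding small residuals.} For $i\in S$, let $\omega(i)=i$ if $\|r_i\|>\delta\max\{1,D_i\}$, and let $\omega(i)$ be the center $\pi(i)$ otherwise. Replace $x_i,y_i$ by $x_{\omega(i)},y_{\omega(i)}$. The norms remain at most $2D_i$. In both spaces $\rad$ is at most $2$ and changes by at most $4\delta$, so the costs change by at most $C\delta|S|$. If $\omega(i)=i$, then
\begin{equation}\label{eq:smooth}
\frac{2\max\{1,D_i\}^z}{|S|}\le\frac{M\|r_i\|^z}{|S|}\le Mk\rho_i .
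\end{equation}

\emph{Splitting the cluster.} Let $S_0=\{i\in S:D_i\le1/\delta\}$ and $S_1=S\setminus S_0$. By Markov's inequality, $|S_0|\ge|S|/2$. Let $v$ be either rounded dataset. An optimal center of a family has norm at most twice the $z$-th power mean of its norms. So the optimal centers of $S$ and of $S_0$ have norm at most $8$. For $\|w\|\le8$ and $i\in S_1$,
\[
\big|\|v_i-w\|^z-\|v_i\|^z\big|\le8z(2D_i+8)^{z-1}\le C\delta D_i^z .
\]
Therefore
\begin{equation}\label{eq:split}
\cost_v(S)=\cost_v(S_0)+\sum_{i\in S_1}\|v_i\|^z\pm C\delta|S| .
\end{equation}

\emph{Far points.} Choose $\omega(i)$ with probability $D_i^z/|S|$ for each $i\in S_1$, and choose the center $l$ with the remaining probability. This distribution is $M$-smooth by~\eqref{eq:smooth}, and so is the point mass at $l$. The pair $(\omega(i),l)$ has spread at most $D_i$, and $\rad$ of a pair is half its distance. If the pair is faithful, then $\|y_{\omega(i)}\|^z$ and $\|x_{\omega(i)}\|^z$ differ by at most $C\eta D_i^z$. Otherwise they differ by at most $2^zD_i^z$. By (H2), the unfaithful pairs have $\sum D_i^z\le\eta|S|$. So the sums over $S_1$ in the two spaces differ by at most $C\eta|S|$.

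\emph{Near points.} Draw $i_1,\dots,i_s$ independently and uniformly from $S_0$. Each $\omega(i_a)$ is $M$-smooth by~\eqref{eq:smooth}, and the tuple has spread at most $3/\delta$. By (H2), with probability more than $3/4$ its two values of $\rad$ differ by at most $3\eta/\delta=3\delta$.

Apply Lemma~\ref{lem:sample} with $H=2/\delta$, and then Markov's inequality. In each space, with probability at least $3/4$, $\rad^z$ of the sample is within $\delta^z$ of that of $S_0$, and so $\rad$ is within $\delta$. Some sample satisfies all three events. Hence the two values of $\rad$ on $S_0$ differ by at most $5\delta$. Both are at most $4$, so the two costs of $S_0$ differ by at most $C\delta|S|$. With~\eqref{eq:split}, this proves~\eqref{eq:goal}.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:linear}}\label{app:linear}

\subsection{Lower bound for coordinate selection}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
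Take the points $e_1,\dots,e_d$, together with $N$ copies each of $0$ and $e_0$. Let $J\subseteq[d]$ be the set of discarded coordinates other than the $0$-th, so $|J|\ge d/2$. Consider two partitions into two clusters. In the first, one cluster consists of the copies of $e_0$ and the points $e_j$, $j\in J$. In the second, one cluster consists of the copies of $e_0$ and $|J|$ copies of $0$.

The points $e_j$, $j\in J$, are mapped to $0$, so the two partitions have equal cost after the selection. As $N\to\infty$, their optimal centers in the original space tend to $0$ and $e_0$. Their costs tend to $d+(2^{z/p}-1)|J|$ and $d+|J|$. These are at most $Cd$ and differ by at least $|2^{z/p}-2|\,d/2$. Taking $N$ large proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}

We may assume that the points are not all equal, so $0<\G=O(k\log^p2k)$. Take $s,M,\eta$ from Theorem~\ref{thm:meta} and set
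\[
\zeta=\frac{6s^2M}{\eta}\Big(\frac{10}{\eta}\Big)^p,\qquad
\theta=\frac{(\eta/2)^p}{1+2\cdot6^p},\qquad
m_0=\Big\lceil \frac{C\zeta\G s}{\theta^2}\log\frac{Mk}{\theta}\Big\rceil .
\]
For a center $l$, put $O_l=\emptyset$ and $u_l=o_l=0$. Write $g(U)=\sum_{j\in U}g_j$.

\begin{lemma}[\bf Properties of the summed scores]\label{lem:scores}
(a) $|c_{lj}-c_{l'j}|^p\le g_j\|c_l-c_{l'}\|^p$ for all $l,l',j$.
(b) $g(O_i)\le1/\zeta$.
(c) If $\omega$ is $M$-smooth and $U\subseteq[d]$, then $\E\big[\|r_\omega|_U\|^p/\|r_\omega\|^p\big]\le Mg(U)$.
(d) There are at most $\zeta k+1$ buckets, each of mass at most $2/(\zeta k)$.
\end{lemma}

\begin{proof}
Along a spanner edge, coordinate $j$ changes by at most $g_j^{1/p}/\tau$ times the length of the edge. Summing along a path of length at most $\tau\|c_l-c_{l'}\|$ gives (a). Summing the inequality that defines $O_i$ gives (b). The expectation in (c) is at most $\sum_iMk\rho_i\|r_i|_U\|^p/\|r_i\|^p\le Mg(U)$. Finally, if $j\in O_i$, then $|r_{ij}|^p>\zeta g_j\|r_i\|^p\ge\zeta k\rho_i|r_{ij}|^p$. So every bucketed point has $\rho_i<1/(\zeta k)$, which gives (d).
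\end{proof}

For a tuple $(\omega_a)_a$ of length at most $s$ and spread $D$, abbreviate $r_a=r_{\omega_a}$, and likewise $u_a,o_a,O_a$. Define
\[
\Delta_a=c_{\pi(\omega_a)}-c_{\pi(\omega_1)},\qquad v_a=\Delta_a+u_a,\qquad \tilde x_a=(v_a,\ \|o_a\|e_a)\in\ell_p^{d+s}.
\]
Up to translation, the original tuple is $x_a=\Delta_a+r_a$. Call the tuple \emph{separated} if no two of its positions lie in the same bucket and
\[
\sum_{a\ne b}\|r_a|_{O_b}\|^p/\|r_a\|^p\le(\eta/10)^p .
\]

\begin{lemma}[\bf Outliers can be replaced by their norms]\label{lem:sep}
A tuple with independent $M$-smooth entries is separated with probability at least $1-\eta/2$. A separated tuple satisfies $|\rad(x)-\rad(\tilde x)|\le\eta D/2$.
\end{lemma}

\begin{proof}
By independence and Lemma~\ref{lem:scores}(b,c), the sum has expectation at most $s^2M/\zeta$. By (d), two given positions share a bucket with probability at most $2M/\zeta$. The failure probability is thus at most $s^2M\big((10/\eta)^p+2\big)/\zeta\le\eta/2$.

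Now let $U=\bigcup_aO_a$, $U_a=\bigcup_{b\ne a}O_b$ and $V_a=U\setminus U_a\subseteq O_a$. The sets $V_a$ are disjoint. Consider the two tuples
\[
x^\circ_a=v_a|_{U^c}+r_a|_{V_a},\qquad \tilde x^\circ_a=\big(v_a|_{U^c},\ \|r_a|_{V_a}\|e_a\big).
\]
Each is the image of the other under a linear contraction that keeps the coordinates in $U^c$. In one direction, apply a norming functional of $r_a|_{V_a}$ on each block $V_a$. In the other, send $e_a$ to $r_a|_{V_a}/\|r_a|_{V_a}\|$. Hence $\rad(x^\circ)=\rad(\tilde x^\circ)$. Moreover,
\[
\|x_a-x^\circ_a\|\le\|\Delta_a|_U\|+\|r_a|_{U_a}\|,\qquad
\|\tilde x_a-\tilde x^\circ_a\|\le\|\Delta_a|_U\|+2\|r_a|_{U_a}\| .
\]
Lemma~\ref{lem:scores}(a,b) gives $\|\Delta_a|_U\|\le(s/\zeta)^{1/p}D\le\eta D/10$. Separation gives $\|r_a|_{U_a}\|\le\eta D/10$. Adding the two errors proves the lemma.
\end{proof}

Call a tuple \emph{well sampled} if none of its points is reset in Line 7, and $|F(\lambda;\Pi v)-F(\lambda;v)|\le(\eta D/2)^p$ for all probability vectors $\lambda$. Let $\xi=2\exp(-\theta^2m_0/(3\zeta\G))$.

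\begin{lemma}[\bf Sampling the regular coordinates]\label{lem:well}
A fixed tuple of length at most $s$ is well sampled with probability at least $1-\xi'$, where $\xi'=(2s+(3/\theta)^s)\xi$. Condition (H1) holds with probability at least $1-k^2\xi$.
\end{lemma}

\begin{proof}
Suppose $0\le f_j\le\zeta g_jA$ and $\sum_jf_j\le A$. The estimator $\frac1{m_0}\sum_t\G f_{j_t}/g_{j_t}$ is an average of independent variables in $[0,\zeta\G A]$ with mean $\sum_jf_j$. By Bernstein's inequality, its error exceeds $\theta A$ with probability at most $\xi$. We apply this four times.

First take $f_j=|c_{lj}-c_{l'j}|^p$ and $A=\|c_l-c_{l'}\|^p$. Together with Line 7, this gives the claim about (H1). Next take $f_j=|u_{aj}|^p$ and $A=\|r_a\|^p$. On success, $\|\Pi u_a\|^p+\|o_a\|^p\le(1+\theta)\|r_a\|^p$, so the point is not reset.

We have $\|v_a\|\le D$. Also $|v_{aj}|\le(\zeta g_j)^{1/p}D$, by Lemma~\ref{lem:scores}(a) and the definition of $O_a$. Taking $f_j=|v_{aj}|^p$ and $A=D^p$ gives $\|\Pi v_a\|\le2D$.

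Finally, let $f_j$ be the $j$-th summand of~\eqref{eq:F}, which is at most $\sum_a\lambda_a|v_{aj}|^p$, and let $A=D^p$. The estimator is exactly $F(\lambda;\Pi v)$. Do this for every $\lambda$ in a $\theta$-net of the probability simplex in the $\ell_1$ norm, of size at most $(3/\theta)^s$. For points in a ball of radius $2D$, the function $F$ is $(6D)^p$-Lipschitz on the simplex. So the error at any $\lambda$ is at most $(1+2\cdot6^p)\theta D^p=(\eta D/2)^p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Suppose a tuple is separated and well sampled. Up to translation, its image is $(\Pi v_a,\|o_a\|e_{b(\omega_a)})_a$, with distinct buckets. Its second block contributes the same amount to~\eqref{eq:F} as the second block of $\tilde x$. By Lemma~\ref{lem:ext}, its $\rad$ is within $\eta D/2$ of $\rad(\tilde x)$. By Lemma~\ref{lem:sep}, the tuple is $\eta$-faithful.

Let $\bar\rho$ give mass $\rho_i$ to point $i$ and mass $1/k$ to each center. Its total mass is at most $2$, and every $M$-smooth distribution is at most $Mk\bar\rho$. Weight each tuple by the product of the masses of its entries. By Lemma~\ref{lem:well} and Markov's inequality, with probability at least $0.95$ the tuples of length at most $s$ that are not well sampled have total weight at most $20s2^s\xi'$. On this event, under \emph{every} product of $M$-smooth distributions they have probability at most $20s(2Mk)^s\xi'$.

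Our choice of $m_0$ makes this at most $\eta/2$, and makes $k^2\xi\le0.05$. So (H1) and (H2) hold with probability at least $0.9$, and Theorem~\ref{thm:meta} applies. The dimension is at most $m_0+\zeta k+1$, which is within the stated bound.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:subpoly}}\label{app:subpoly}

\subsection{Lower bound from metric embeddings}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
On $k+1$ points, the partition into the pair $\{i,j\}$ and singletons costs $2^{1-z}\|x_i-x_j\|^z$. So an $\eps$-reduction, scaled by $(1+\eps)^{-1/z}$, is a $2\eps$-embedding. The second claim follows from the bound $d_1(N,2\eps)\ge N^{1-O(1/\log(1/\eps))}$ of~\cite{ACNN}.
\end{proof}

\subsection{Controlling centers by finitely many distances}

The next lemma is a finite, nonlinear form of the fact that almost isometric copies of $\ell_p^N$ in $L_p$ are well complemented~\cite{Sch}.

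\begin{lemma}[\bf Pulling back a center]\label{lem:pull}
Let $p>1$, $N\ge1$ and $\theta>0$. There is $\delta>0$ with the following property. Let $W\ni0$ be a $\delta$-dense subset of the unit ball of $\ell_p^N$, and let $\phi:W\to\ell_p$ be a $\delta$-embedding. For every $y$ with $\|y-\phi(0)\|\le2$, there is $c\in\ell_p^N$ such that $\|u-c\|\le\|\phi(u)-y\|+\theta$ for all $u\in W$.
\end{lemma}

\begin{proof}
Otherwise there are counterexamples $(W_t,\phi_t,y_t)$ with $\delta_t\to0$ and $\phi_t(0)=0$. Fix a free ultrafilter $\mathcal U$. The ultrapower $(\ell_p)_{\mathcal U}$ is isometric to a space $L_p(\mu)$~\cite{Hein}. For $u$ in the unit ball, put $\Phi(u)=(\phi_t(u_t))_{\mathcal U}$, where $u_t\in W_t$ is any sequence with $\lim_{\mathcal U}u_t=u$. This is a well-defined isometry with $\Phi(0)=0$.

Since $L_p(\mu)$ is strictly convex, $\Phi$ is affine. It therefore extends to a linear isometry $T$ on $\ell_p^N$. For $p\ne2$, the vectors $Te_j$ have disjoint supports~\cite{Lam}, so there is a projection $Q$ of norm one onto their span. For $p=2$, take the orthogonal projection. Let $y=(y_t)_{\mathcal U}$ and $c=T^{-1}Qy$. Then $\|u-c\|\le\|\Phi(u)-y\|$ on the unit ball.

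By assumption, for each $t$ some $u_t\in W_t$ has $\|u_t-c\|>\|\phi_t(u_t)-y_t\|+\theta$. The point $u=\lim_{\mathcal U}u_t$ gives a contradiction.
\end{proof}

\begin{lemma}[\bf Test sets]\label{lem:test}
Let $p>1$. For all $s$ and $\eta$ there are $\delta>0$ and $N_0$ such that the following holds. Every tuple $v$ of at most $s$ points in a ball of radius $D$ in $\ell_p^d$ is contained in a set of at most $N_0$ points, every $\delta$-embedding $\phi$ of which into a space $\ell_p^m$ satisfies $|\rad(\phi(v))-\rad(v)|\le\eta D/2$.
\end{lemma}

\begin{proof}
The case $D=0$ is trivial, so assume the ball is the unit ball. Let $\theta=\eta/6$ and $f_j=\max_a|v_{aj}|$, so that $\|f\|\le s$. Round every ratio $v_{aj}/f_j$ toward zero to a multiple of $\theta/s$. This gives vectors $\hat v_a$ in the unit ball with $\|v_a-\hat v_a\|\le\theta$.

Group the coordinates by their rounded ratios. The restrictions of $f$ to the groups span a subspace that contains every $\hat v_a$. It is isometric to $\ell_p^N$ for some $N\le(2s/\theta+1)^s$. Choose $\delta$ so that Lemma~\ref{lem:pull} holds for all such $N$. Let $W$ consist of $0$, the $\hat v_a$, and a $\delta$-net of the unit ball of this subspace. The test set consists of $W$, the $v_a$, and an optimal center of $v$.

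The image of that center shows $\rad(\phi(v))\le\rad(v)$. Conversely, an optimal center $y$ of $\phi(v)$ is within distance $2$ of $\phi(0)$. For the point $c$ from Lemma~\ref{lem:pull},
\[
\|v_a-c\|\le\|\phi(\hat v_a)-y\|+2\theta\le\|\phi(v_a)-y\|+3\theta .
\]
Hence $\rad(v)\le\rad(\phi(v))+\eta/2$.
\end{proof}

\subsection{From samples to the whole dataset}

The following lemma is in the spirit of satisfiability testing~\cite{AS}. Its proof uses the conditioning argument from correlation rounding~\cite{RT}. Entropies are in nats.

\begin{lemma}[\bf Decoupling the labels]\label{lem:entropy}
Let $s,L\ge1$ be integers and $N=3sL^2$. Let $i_1,\dots,i_N$ be independent draws from a finitely supported distribution $\mu$. Let $A,\sigma_1,\dots,\sigma_N$ be random variables, each taking at most $e^h$ values, and put $Z_t=(i_t,\sigma_t)$. Suppose the law of $(A,Z_1,\dots,Z_N)$ is invariant under permuting the $Z_t$. Suppose also that $(Z_1,\dots,Z_s)$ always belongs to a set $\Gamma_A$ determined by $A$.

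Then there are a value $A_0$ of $A$ and distributions $\kappa(\cdot\mid i)$ such that $s$ independent pairs with law $\mu(i)\kappa(\sigma\mid i)$ belong to $\Gamma_{A_0}$ with probability at least $1-2sh/L$.
\end{lemma}

\begin{proof}
Let $\mathcal F_t=(A,Z_1,\dots,Z_t)$, $\ u_t=H(i_{t+1}\mid\mathcal F_t)$ and $w_t=H(\sigma_{t+1}\mid i_{t+1},\mathcal F_t)$. By symmetry, both sequences are nonincreasing. Subadditivity gives
\[
(N-t)u_t\ge H(i_{t+1},\dots,i_N\mid\mathcal F_t)\ge(N-t)H(\mu)-(t+1)h .
\]
So $u_t\ge H(\mu)-h/L$ for $t\le sL$. Since $0\le w_t\le h$, some $t\in\{0,s,\dots,(L-1)s\}$ has $w_t-w_{t+s}\le h/L$. Fix this $t$.

Given $\mathcal F_t$, let $P$ be the conditional law of $(Z_{t+1},\dots,Z_{t+s})$. Let $\kappa(\cdot\mid i)$ be the conditional law of $\sigma_{t+1}$ given $\mathcal F_t$ and $i_{t+1}=i$, chosen arbitrarily where undefined. Let $Q$ be the $s$-fold product of $\mu\kappa$. By symmetry and the chain rule,
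\[
\E\,\mathrm{KL}(P\|Q)=s\big(H(\mu)+w_t\big)-\sum_{a=0}^{s-1}(u_{t+a}+w_{t+a})\le\frac{2sh}L .
\]
Fix a value of $\mathcal F_t$ with $\mathrm{KL}(P\|Q)\le2sh/L$, and let $A_0$ be its first entry. Since $P$ is supported on $\Gamma_{A_0}$, we get $Q(\Gamma_{A_0})\ge e^{-\mathrm{KL}(P\|Q)}\ge1-2sh/L$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:transfer} and Corollary~\ref{cor}}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Take $s,M,\eta$ from Theorem~\ref{thm:meta} with $\alpha=1$, and $\delta,N_0$ from Lemma~\ref{lem:test}. Put $\gamma=\eta(Mk+1)^{-s}$ and $\beta=\gamma/(2s^2)$.

\emph{Parameters.} Start from an optimal solution and set $R=\OPT$. Make each point of mass more than $\beta$ its own center, keeping $R$ unchanged and merging equal centers. Now $K\le k+1/\beta$ and $\rho_i\le\beta$ for all $i$. Let $\mu$ be the distribution on $\Omega$ that equals $\rho$ on $[n]$ and puts the remaining mass on one center. Set
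\[
h=Km\ln(6K/\eta),\qquad L=\lceil4sh/\gamma\rceil,\qquad N=3sL^2 .
\]
Then $N_0\,s(N+K)^s\le(2km)^{C_0}$ for some $C_0$ depending only on $p,z,\eps$.

\emph{Embedding a sample.} Draw $i_1,\dots,i_N$ from $\mu$. Consider all tuples of length at most $s$ formed from the sampled points and the centers. A tuple of spread $D$ lies in a ball of radius $D$, so it has a test set by Lemma~\ref{lem:test}. The union of these sets has at most $(2km)^{C_0}$ points. By hypothesis it has a $\delta$-embedding $\phi$ into $\ell_p^m$.

\emph{Rounding.} Fix a minimum spanning tree of the centers. For each tree edge $(l,l')$, round $(\phi(c_l)-\phi(c_{l'}))/\|c_l-c_{l'}\|$ to a fixed $\frac{\eta}{2K}$-net of the unit ball of $\ell_p^m$, of size at most $(6K/\eta)^m$. Together with $c'_1=0$, the rounded differences determine $A=(c'_l)_l$, which takes at most $e^h$ values. Every edge on the tree path between two centers is at most as long as their distance. Hence, for all $l,l'$,
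\begin{equation}\label{eq:tree}
\big\|(c'_l-c'_{l'})-(\phi(c_l)-\phi(c_{l'}))\big\|\le\tfrac\eta2\|c_l-c_{l'}\| .
\end{equation}
Likewise, round $(\phi(x_{i_t})-\phi(c_{\pi(i_t)}))/\|r_{i_t}\|$ to a point $\sigma_t$ of a fixed $\frac\eta2$-net of the unit ball, of size at most $e^h$. The image of a labelled point $(i,\sigma)$ is $c'_{\pi(i)}+\|r_i\|\sigma$.

Up to a common translation, rounding moves each point of a tuple of spread $D$ by at most $\eta D/2$. With Lemma~\ref{lem:test}, all the tuples considered above are $\eta$-faithful.

\emph{Decoupling.} Let $\Gamma_A$ be the set of $s$-tuples of labelled points such that every tuple of length at most $s$ formed from them and the centers is $\eta$-faithful. Make all the choices above depend only on the \emph{set} of sampled indices. Then Lemma~\ref{lem:entropy} applies and gives centers $A_0$ and distributions $\kappa$.

Give every $i\in[n]$ an independent label $\sigma(i)\sim\kappa(\cdot\mid i)$, and put $r'_i=\|r_i\|\sigma(i)$. A tuple drawn from $\mu^s$ repeats an element of $[n]$ with probability at most $s^2\beta=\gamma/2$. If there is no repetition, its labels are independent; the label of a center is irrelevant. So the labelled tuple lies outside $\Gamma_{A_0}$ with probability at most $2sh/L+\gamma/2\le\gamma$. Fix labels for which this bound holds over the choice of the tuple alone.

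\emph{Checking the conditions.} Condition (H1) follows from~\eqref{eq:tree} and $\|\sigma(i)\|\le1$. For (H2), take a tuple with independent $M$-smooth entries. Replace each center in it by a fresh draw from $\mu$, and pad it to length $s$ with further draws. The new entries are independent, with laws at most $(Mk+1)\mu$. If the new tuple lies in $\Gamma_{A_0}$, the original one is faithful. This fails with probability at most $(Mk+1)^s\gamma=\eta$. Theorem~\ref{thm:meta} now gives an $\eps$-reduction in $\ell_p^m$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $m=d_p((2k^2)^{C_0},\delta)$. By~\cite{OAI}, $m=k^{o(1)}$, so $m\le k$ for large $k$. Then $d_p((2km)^{C_0},\delta)\le m$, and Theorem~\ref{thm:transfer} applies. The lower bound is Theorem~\ref{thm:lower}.
\end{proof}

\section{Proof of Theorem~\ref{thm:stream}}\label{app:stream}

Here $p\in[1,2]$, and ``polynomial'' means $\mathrm{poly}(k,1/\eps,\log(nd))$. We first need a sketch for~\eqref{eq:F}. It is an instance of precision sampling~\cite{AKO}, and a similar sketch appears in~\cite{CW}. We prove the form that we use.

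\begin{lemma}[\bf Sketching the vertical cost]\label{lem:sketch}
There is a random linear sketch of polynomially many bits, including its seed, with the following property. Fix input points $v=(v_a)_a$ and weights $\lambda\ge0$. From the sketches of the points and a constant-factor estimate of $F=F(\lambda;v)$, one can compute $(1\pm O(\eps))F$ with probability at least $0.9$.
\end{lemma}

\begin{proof}
Assume $F>0$. Define the seminorm $\|b\|_\lambda=\min_{c\in\R}(\sum_a\lambda_a|b_a-c|^p)^{1/p}$, and let $t_j=\|(v_{aj})_a\|_\lambda^p$. Then $F=\sum_jt_j$. Choose $\theta=\Theta(\eps^2F)$ with $\theta\le\eps^2F/1000$.

Let $U\in[2d,4d]$ be a power of two. Take pairwise independent $u_j$, uniform on $\{1/U,2/U,\dots,1\}$, and set $W_j=\lceil u_j^{-1/p}\rceil$. Hash the coordinates into $B=O(\eps^{-p-2}\log U)$ buckets with signs, both pairwise independent. The sketch of $x$ stores $\sum_j\pm W_jx_j$ for each bucket, for $O(\log U)$ independent hashings.

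With probability $0.99$ we have $\sum_jW_j^pt_j=O(F\log U)$. For real numbers $b_j$ and $p\le2$, $\E|\sum_j\pm b_j|^p\le\sum_j|b_j|^p$. Subtracting the optimal constant from each vector shows that the same inequality holds for $\|\cdot\|_\lambda$. So the other coordinates in the bucket of $j$ contribute a vector whose seminorm has $p$-th moment $O(F\log U/B)\le\eps^p\theta/10$. Divide the seminorm of the bucket by $W_j$ and take the median over the hashings. With probability $0.99$, this gives estimates $\hat t_j$ such that
\[
|\hat t_j^{1/p}-t_j^{1/p}|\le\eps(\theta u_j)^{1/p}\quad\text{for all }j.
\]
Let $\varphi_j(t)=\max\{\theta,t\}\cdot\mathbf 1[t\ge\theta u_j]$, and output $\sum_j\varphi_j(\hat t_j)$. The function $\varphi_j$ is nondecreasing and vanishes below $\theta u_j$, so
\[
\varphi_j\big((1-\eps)^pt_j\big)\le\varphi_j(\hat t_j)\le\varphi_j\big((1-\eps)^{-p}t_j\big).
\]
For fixed $t$, the variable $\varphi_j(t)$ has mean in $[t-\theta/U,t]$ and variance at most $\theta t$. By Chebyshev's inequality, the sum over $j$ of each outer term is $(1\pm O(\eps))F$ with probability $0.99$.
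\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stream}]
Replace each arriving point by two independent sketches. The first gives all pairwise distances within a factor $2$, with probability $0.99$~\cite{KNW}. The second consists of polynomially many copies of Lemma~\ref{lem:sketch}.

\emph{Maintaining a coreset.} This step follows~\cite{CW,HV} and uses only the first sketch. A coreset is a weighted subset that preserves the cost of every set of $k$ centers. Given $2N$ points with weights $w_i$, exhaustive search on the estimated distances finds an $O(1)$-approximate solution with centers among the points. Let $d_i$ be the estimated distance of point $i$ to its center, and let $S_i$ be its cluster. The scores
\[
\frac{w_id_i^z}{\sum_jw_jd_j^z}+\frac{w_i}{w(S_i)}
\]
sum to at most $k+1$. Scores of this form bound the sensitivities up to a constant, in any ambient metric space~\cite{VX}.

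The metric $\|x-y\|^{p/2}$ embeds isometrically into Hilbert space~\cite{Scho}. A terminal embedding~\cite{NN} then maps into $d'=O(\eps'^{-2}\log N)$ Euclidean dimensions, preserving within $1\pm\eps'$ the distances from the $2N$ points to all possible centers. These maps are used only in the analysis. They turn the problem into Euclidean $(k,2z/p)$-clustering. There, sampling $\mathrm{poly}(k,d',1/\eps',\log n)$ points by the scores gives an $\eps'$-coreset with probability $1-1/(100n)$~\cite{FL,BFL}. So for polynomial $N$ and $\eps'=\eps/(C\log n)$, we can reduce $2N$ points to $N$.

Merge-and-reduce~\cite{HM} now maintains an $\eps$-coreset $(x_a,w_a)_a$ of polynomial size $N'$. Each of its $O(\log n)$ levels changes the range of the weights by a polynomial factor, so they can be stored with polynomially many bits. The coreset is independent of the second sketch.

\emph{Evaluating the coreset.} Let $\Gamma=\mathrm{poly}(nd)$ bound the $p$-th powers of distances in the box containing the input. Let $\gamma$ be a small power of $1+\eps$, with $\log(1/\gamma)$ polynomial. For a subset $S$ of the coreset, let $\Lambda_S$ be the set of weight vectors on $S$ whose entries are powers of $1+\eps$ in $[\gamma,1]$. The logarithm of the number of pairs $(S,\lambda)$ is polynomial.

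The number $\min_{b\in S}\sum_{a\in S}\lambda_a\|x_a-x_b\|^p$ lies between $F(\lambda)$ and $2^pF(\lambda)$. So the first sketch supplies the estimate needed in Lemma~\ref{lem:sketch}. Taking medians over the copies, with probability $0.99$ we obtain $\hat F(\lambda)\in(1\pm\eps)F(\lambda)$ for all $S$ and $\lambda\in\Lambda_S$. Define
\[
\hat c(S)=\min\Big\{\sum_{a\in S}w_at_a^{z/p}:\ \langle\lambda,t\rangle\ge\hat F(\lambda)\ \text{ for all }\lambda\in\Lambda_S\Big\},
\]
where each $t_a$ is $0$ or a power of $1+\eps$ in $[\gamma,4\Gamma]$. Output the minimum of $\sum_{S\in P}\hat c(S)$ over partitions $P$ of the coreset into at most $k$ parts. Enumeration computes this in polynomial space.

Let $c$ be an optimal center of $S$ in the box. Rounding $(1+\eps)\|x_a-c\|^p$ up gives a feasible $t$, with $t_a\le(1+\eps)^2\|x_a-c\|^p+\gamma$. Conversely, let $t$ be feasible and let $\lambda\ge0$ have largest entry $1$. Round $\lambda$ up to $\lambda'\in\Lambda_S$. Then
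\[
F(\lambda)\le F(\lambda')\le\frac{\langle\lambda',t\rangle}{1-\eps}\le\langle\lambda,t'\rangle,
\qquad t'_a:=\frac{1+\eps}{1-\eps}\,(t_a+4\gamma N'\Gamma).
\]
By Lemma~\ref{lem:ext}, some center $c$ has $\|x_a-c\|^p\le t'_a$ for all $a\in S$.

Thus the output is $(1\pm O(\eps))\OPT$, up to an additive error of $(C\gamma N'\Gamma/\eps)^{z/p}\sum_aw_a$. Choose $\gamma$ to make this at most $\eps2^{-z}$. For integer points, either $\OPT\ge2^{1-z}$ and this error is absorbed, or $\OPT=0$. In the latter case $t=0$ is feasible for every part of an optimal partition, and the output is $0$. Rescaling $\eps$ by a constant completes the proof.
\end{proof}

\end{document}
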